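# Pivots of even order and the optimal norm bound for Krylov approximations of the Moore-Penrose pseudoinverse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Planar Conjugate Gradient methods use pivots of order one and two. As a by-product they give low rank approximations of the pseudoinverse $A^+$ of a symmetric indefinite matrix $A$. We determine, in exact arithmetic, how small these approximations can be kept when the pivots are chosen in the best possible way and may have any order up to a given even number $s$.

For matrices with $\|A\|\|A^+\|\le\kappa$, where $\kappa>1$, the optimal bound is
$$\frac{\cos\omega}{\sin s\omega}\,\|A^+\|,\qquad\text{where }\ \kappa\sin\omega=\cos s\omega,\quad 0<\omega<\frac{\pi}{2s}.$$
For inconsistent systems the bound applies to the approximations compressed to the range of $A$. An explicit matrix of order $s+1$ attains it for every choice of the pivots. For odd $s\ge3$ we only enclose the optimal constant between those for $s-1$ and $s+1$. Thus the unavoidable amplification is of order $1+\kappa/s$ for all $s\ge2$.

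**Keywords:** Krylov subspace methods, planar conjugate gradient, Moore-Penrose pseudoinverse, Ritz values, orthogonal polynomials.

**AMS subject classification:** 65F10, 15A09, 42C05

## 1 Introduction

We study conjugate direction methods, in exact arithmetic, for the system
$$Ax=b. \tag{1}$$
The symmetric matrix $A\in\mathbb R^{n\times n}$ may be indefinite and singular, and $b$ need not belong to its range.

On such a system the Conjugate Gradient method [HS52] may meet a zero pivot. Planar and composite step methods [Fas05, BC94] then use a pivot of order two. Fasano [Fas04] considered the directions $t_i$ and the block diagonal pivot matrix $B_k$ of the planar algorithm FLR, and formed
$$H_k=(t_1\cdots t_k)\,B_k^{-1}\,(t_1\cdots t_k)^T. \tag{2}$$
He showed that for a consistent system the last of these matrices acts as $A^+$ on the Krylov subspace, and he suggested its use in preconditioning.

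On a large problem the iteration is stopped early, and only an intermediate matrix (2) is available. If $A$ is positive definite, then $\|H_k\|\le\|A^{-1}\|$ for every $k$. If $A$ is indefinite, $H_k$ may be much larger than the matrix it approximates. We ask how much of this amplification can be removed by a better pivot test, or by pivots of higher order.

For every even $s$ we give the exact answer. If $\|A\|\|A^+\|\le\kappa$, with $\kappa>1$, suitable pivots of order at most $s$ keep the amplification no larger than
$$C_s(\kappa)=\frac{\cos\omega_s}{\sin s\omega_s},\qquad \kappa\sin\omega_s=\cos s\omega_s,\qquad 0<\omega_s<\frac{\pi}{2s}. \tag{3}$$
When (1) is inconsistent, this refers to the compression of $H_k$ to the range of $A$. We also construct a system on which every choice of such pivots produces the amplification $C_s(\kappa)$. The constant satisfies
$$1+\frac{\kappa^2-1}{s^2}\ \le\ C_s(\kappa)^2\ \le\ 1+\frac{\pi^2}{4}\,\frac{\kappa^2-1}{s^2}. \tag{4}$$
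Hence no fixed pivot order gives a bound independent of $\kappa$, while an order proportional to $\kappa$ does.

The problem is equivalent to a question on the Ritz values of $s$ consecutive Lanczos steps. The closest earlier results treat two consecutive steps. Greenbaum, Druskin and Knizhnerman [GDK99] proved that, for nonsingular $A$, two consecutive Lanczos matrices cannot both be nearly singular. Denisov and Simon [DS03] considered a point at distance $d$ from the support of a measure. They showed that one of two consecutive orthogonal polynomials has no zero within $d^2/(d+\sqrt2\,a)$ of that point, where $a$ is the recurrence coefficient linking the two polynomials. In our setting this gives the amplification factor $1+\sqrt2\,\kappa$. Their work refines a theorem of Ambroladze [Amb95], by which some neighbourhood of the point is free of zeros along a subsequence.

These estimates do not improve when more steps are available. We obtain the optimal zero-free radius, in terms of $\kappa$, for any even number of steps, and we show that the zero-free interval eventually fills the gap. The related bounds in [CM24, Kni26] concern the residual of a single solution vector rather than the operator (2). For the recovery of $A^+b$ at termination on inconsistent systems we refer to [LLR24].

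Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e_j$ is the $j$th unit vector. We write $\mathcal R(A)$ for the range of $A$, $P$ for the orthogonal projector onto it, and $\mathcal K_k(b,A)=\mathrm{span}\{b,\dots,A^{k-1}b\}$. The divided differences of a function $F$ are $F[\lambda_0,\dots,\lambda_r]$. The starting point is zero; otherwise $b$ is replaced by the initial residual. The number $\kappa>1$ is fixed.

Section 2 states the problem and reduces it to the consistent case. Section 3 proves the bound on the Ritz values, and Section 4 constructs the extremal matrix. Section 5 draws the consequences for the pseudoinverse, and Section 6 lists what remains open.

## 2 Some preliminary results

Let $y=Pb\ne0$, and let $\ell$ be the largest dimension of the subspaces $\mathcal K_k(y,A)$. For $1\le k\le\ell$, let the columns of $V$ be a basis of $\mathcal K_k(b,A)$. We call $k$ *regular* if $V^TAV$ is nonsingular. In that case we set
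$$H_k(b)=V(V^TAV)^{-1}V^T,\qquad G_k=PH_k(b)P.$$
If $k$ is not regular we set $\|G_k\|=\infty$.

These definitions do not depend on the basis. The directions of algorithm FLR give (2). The Lanczos basis gives $\|H_k(b)\|=\|T_k^{-1}\|$, where $T_k$ is the Lanczos tridiagonal matrix. For $b\in\mathcal R(A)$ we have $G_k=H_k(b)$.

**Lemma 2.1** *An index $k\le\ell$ is regular for $b$ if and only if it is regular for $y$, and then $G_k=H_k(y)$. The index $\ell$ is regular, and $\|G_\ell\|\le\|A^+\|$.*

*Proof.* Take $V=(b\ Ab\cdots A^{k-1}b)$. The columns of $PV$ are a basis of $\mathcal K_k(y,A)$, and $V^TAV=(PV)^TA(PV)$. This proves the first assertion. The subspace $\mathcal K_\ell(y,A)\subseteq\mathcal R(A)$ is invariant under $A$. Hence $H_\ell(y)$ exists, equals $A^+$ on this subspace, and vanishes on its orthogonal complement. $\Box$

**Remark 2.1** The compression is necessary for inconsistent systems. If $A=\mathrm{diag}\{0,1\}$ and $b=(1,\epsilon)^T$, then $\ell=1$ and $\|H_1(b)\|=1+\epsilon^{-2}$.

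**Definition 2.1** A *pivot strategy of order $s$* is a sequence $0=k_0<k_1<\dots<k_q=\ell$ such that $k_1,\dots,k_q$ are regular and $k_i-k_{i-1}\le s$. We define
$$\Gamma_s(\kappa)=\sup_{A,b}\ \min_{\text{strategies}}\ \max_{i\ge1}\ \frac{\|G_{k_i}\|}{\|A^+\|}.$$
The supremum is over symmetric systems of all dimensions with $\|A\|\|A^+\|\le\kappa$ and $Pb\neq0$.

The $i$th block of directions of a strategy spans the $A$-orthogonal complement of $\mathcal K_{k_{i-1}}(b,A)$ in $\mathcal K_{k_i}(b,A)$, so its pivot has order at most $s$. Whatever thresholds algorithm FLR uses, the dimensions reached by its completed steps are regular and increase by at most two. The minimum in Definition 2.1 allows the pivots to be chosen with full knowledge of $A$ and $b$.

For $0<\delta<1$ define $\omega(\delta)\in(0,\pi/2)$ by
$$\tan^2\omega(\delta)=\frac{1-\delta^2}{\kappa^2-1}. \tag{5}$$

**Lemma 2.2** *For $s\ge2$, the equation in (3) has a unique root $\omega_s$ in $(0,\pi/(2s))$. The number $\delta_s=1/C_s(\kappa)$ lies in $(0,1)$, we have $\omega(\delta_s)=\omega_s$, and (4) holds. Moreover,*
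$$\arcsin\big(\delta\cos\omega(\delta)\big)<s\,\omega(\delta)\qquad\text{for }0<\delta<\delta_s. \tag{6}$$

*Proof.* On $[0,\pi/(2s)]$ the function $\kappa\sin\omega-\cos s\omega$ is increasing and changes sign. At its root,
$$\cos^2\omega_s-\sin^2s\omega_s=\cos^2s\omega_s-\sin^2\omega_s=(\kappa^2-1)\sin^2\omega_s .$$
Division by $\cos^2\omega_s$ gives $\delta_s<1$ and $\omega(\delta_s)=\omega_s$. Division by $\sin^2s\omega_s$ gives
$$C_s(\kappa)^2=1+(\kappa^2-1)\frac{\sin^2\omega_s}{\sin^2s\omega_s}.$$
Now (4) follows from $(2s/\pi)\sin\omega_s\le\sin s\omega_s\le s\sin\omega_s$. Finally, the left side of (6) increases with $\delta$, the right side decreases, and the two agree at $\delta_s$. $\Box$

## 3 The Ritz values when matrix A is indefinite

Let $\mu$ be a probability measure supported in
$$\Sigma_\kappa=[-\kappa,-1]\cup[1,\kappa],$$
with $\ell\le\infty$ points in its support. Its orthonormal polynomials $\varphi_j$, $0\le j<\ell$, have positive leading coefficients. For $j+1<\ell$ they satisfy
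$$\lambda\varphi_j=a_{j+1}\varphi_{j+1}+\gamma_{j+1}\varphi_j+a_j\varphi_{j-1},\qquad a_{j+1}>0,\quad \varphi_{-1}=0 .$$
Let $J$ be the Jacobi matrix of $\mu$, with diagonal entries $\gamma_j$ and off-diagonal entries $a_j$. Its spectrum is $\operatorname{supp}\mu$. Let $T_j$ be its leading block of order $j$. When $\mu$ is the spectral measure of $A$ at $y/\|y\|$, the $T_j$ are the Lanczos matrices for $y$.

We use the following classical facts for $1\le j<\ell$ (see [Sze75]).

- The eigenvalues $\theta_1,\dots,\theta_j$ of $T_j$ are the zeros of $\varphi_j$. They are simple and lie in $(-\kappa,\kappa)$. The open interval between any two of them meets $\operatorname{supp}\mu$.
- There are $c_i>0$ such that
$$F_j(\lambda):=-a_j\frac{\varphi_{j-1}(\lambda)}{\varphi_j(\lambda)}=a_j^2\,e_j^T(T_j-\lambda I)^{-1}e_j=\sum_{i=1}^j\frac{c_i}{\theta_i-\lambda}. \tag{7}$$
- With $M_{j,\tau}(\lambda)=\tau\lambda+F_j(\lambda)$ for real $\tau$, the Christoffel-Darboux formula gives
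$$K_{j,\tau}(\lambda,\lambda'):=\sum_{i=0}^{j-1}\varphi_i(\lambda)\varphi_i(\lambda')+\tau\varphi_j(\lambda)\varphi_j(\lambda')=\varphi_j(\lambda)\varphi_j(\lambda')\,M_{j,\tau}[\lambda,\lambda']. \tag{8}$$

Since $K_{j,1}=K_{j+1,0}$, the parameter $\tau$ joins consecutive Lanczos steps into a continuous path. This interpolation, and the Prüfer angle used below, are standard tools for canonical systems [Rem18].

The argument compares two quantities along this path. While a Ritz value stays in $(-\delta,\delta)$, a quantity attached to the points $\pm1$ decreases within a bounded range. Each new Ritz value above $\delta$ forces an angle attached to $\kappa$ to make a half turn, and each half turn uses up a fixed part of that range.

### 3.1 A single Lanczos step

**Lemma 3.1** *Let $0<\delta<1$ and $j<\ell$, and suppose that $T_j$ has an eigenvalue in $(-\delta,\delta)$. Then its other eigenvalues lie outside $[-1,1]$. Moreover, there are $\tau_j^-\le0$ and $\tau_j^+\ge1$ such that $M=M_{j,\tau}$ has the following properties.*

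1. *For $\tau_j^-\le\tau\le\tau_j^+$,*
$$M(\delta)<M(1)\le M(-1)<M(-\delta). \tag{9}$$
2. *For $\tau=\tau_j^+$ we have $M(-1)=M(1)\le M(\kappa)$.*
3. *For $\tau=\tau_j^-$ there is a function $R(\lambda)=d+c/(\theta-\lambda)$, with $c>0$ and $|\theta|<\delta$, such that $M=R$ at $\pm1,\pm\delta$ and $M(\kappa)\le R(\kappa)$.*

*Proof.* The first assertion holds because $(-1,1)$ does not meet $\operatorname{supp}\mu$. Write $T=T_j$ and $F=F_j$. By (7),
$$F[\lambda_0,\dots,\lambda_r]=\sum_i\frac{c_i}{(\theta_i-\lambda_0)\cdots(\theta_i-\lambda_r)}.$$

*Property 2.* The leading block of order $j$ of $J^2-I$ is $T^2-I+a_j^2e_je_j^T$, and it is positive semidefinite. Its determinant equals $\det(T^2-I)\,(1+F[-1,1])$, where $\det(T^2-I)<0$. Hence $\tau_j^+:=-F[-1,1]\ge1$, and
$$M(1)-M(-1)=2(\tau-\tau_j^+).$$
For $\tau\ge0$, $M$ is increasing on $[-1,-\delta]$ and on $[\delta,1]$. Thus (9) holds for $0\le\tau\le\tau_j^+$.

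The cubic $\chi(\lambda)=(\lambda^2-1)(\kappa-\lambda)$ is nonnegative on $\Sigma_\kappa$. If $x\in\mathbb R^j$ is orthogonal to $e_j$, then $Jx=Tx$ after padding with zeros. Therefore
$$x^T\chi(T)x=x^T\chi(J)x\ge0.$$
The matrix $\chi(T)$ is nonsingular and has a negative eigenvalue. Put $x_0=\chi(T)^{-1}e_j$, which is $\chi(T)$-orthogonal to $e_j^\perp$. If $e_j^Tx_0>0$, then $x_0^T\chi(T)x_0>0$, and $x_0$ together with $e_j^\perp$ spans $\mathbb R^j$. This would make $\chi(T)$ positive semidefinite. Consequently $e_j^Tx_0\le0$, and
$$F[-1,1,\kappa]=-a_j^2e_j^Tx_0\ge0.$$
At $\tau=\tau_j^+$, Newton's interpolation formula gives $M(\kappa)-M(1)=(\kappa^2-1)F[-1,1,\kappa]\ge0$.

*Property 3.* We construct a multipoint Padé approximant of $F$. Set
$$\Omega(\lambda)=(\lambda^2-1)(\lambda^2-\delta^2),\qquad w_i=\frac{c_i}{\Omega(\theta_i)}>0,\qquad\theta=\frac{\sum_iw_i\theta_i}{\sum_iw_i}.$$
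By (9) at $\tau=0$,
$$(\theta+\delta)\sum_iw_i=F[-1,\delta,1]>0,\qquad(\theta-\delta)\sum_iw_i=F[-1,-\delta,1]<0 .$$
Thus $|\theta|<\delta$. Since $\sum_iw_i(\theta_i-\theta)=0$, we have
$$L(\lambda):=\frac{\Omega(\lambda)}{\lambda-\theta}\sum_i\frac{w_i(\theta_i-\theta)}{\theta_i-\lambda}=\frac{\Omega(\lambda)}{(\lambda-\theta)^2}\sum_i\frac{w_i(\theta_i-\theta)^2}{\theta_i-\lambda}.$$
The first expression shows that $F-L$ has no finite pole, except possibly a simple one at $\theta$. The second shows that $L(\kappa)\le0$, and that $L(\lambda)=\tau_j^-\lambda+O(1)$ at infinity, where
$$\tau_j^-:=-\sum_iw_i(\theta_i-\theta)^2\le0.$$
Hence, for $\tau=\tau_j^-$, we have $M=R+L$ with $R(\lambda)=d+c/(\theta-\lambda)$. The function $L$ vanishes at $\pm1,\pm\delta$. Therefore
$$\frac{c}{(\theta^2-1)(\theta-\delta)}=R[-1,\delta,1]=F[-1,\delta,1]>0,$$
so $c>0$.

*Property 1.* Since $c>0$ and $|\theta|<\delta$,
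$$R(\delta)<R(1)<R(\kappa)<R(-1)<R(-\delta). \tag{10}$$
Thus (9) holds at $\tau_j^-$ as well as at $\tau_j^+$. As $M$ is affine in $\tau$, it holds between them. $\Box$

### 3.2 A comparison lemma

Fix $0<\delta<1$, and write $\omega=\omega(\delta)$ and $f_\lambda=\lambda^2-\delta^2$. For $\alpha,\beta>0$ define
$$g=\frac{\beta-\alpha}{\beta+\alpha},\qquad\psi=\arcsin(g\cos\omega),\qquad S(\xi)=f_\kappa\xi^2-f_1(\alpha-\beta)\xi-f_1\alpha\beta. \tag{11}$$
Let $\xi^-<0<\xi^+$ be the roots of $S$.

**Lemma 3.2** *Let $u,v,h\ge0$ be piecewise continuous on $[t',t'']$, and let $\sigma\in\{1,-1\}$. Let $\alpha>0$, $\beta>0$ and $\xi$ be continuous, piecewise $C^1$ solutions of*
$$\dot\alpha=u+2h\alpha+f_1v\alpha^2,\qquad\dot\beta=-(u+2h\beta+f_1v\beta^2),\qquad\dot\xi=u+2\sigma\kappa h\xi+f_\kappa v\xi^2. \tag{12}$$
*Suppose that $|g|\le\delta$ and $\xi^-\le\xi\le\xi^+$ throughout, with $\xi=\xi^-$ at $t'$ and $\xi=\xi^+$ at $t''$. Then*
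$$\psi(t')-\psi(t'')\ge2\omega.$$

*Proof.* Put $N=\alpha+\beta$ and $\zeta=g+2\xi/N$. Then $\alpha-\xi=N(1-\zeta)/2$ and $\beta+\xi=N(1+\zeta)/2$, so
$$S(\xi)=(\kappa^2-1)\xi^2-f_1(\alpha-\xi)(\beta+\xi)=\frac{N^2}{4}\Big[(\kappa^2-1)(\zeta-g)^2-f_1(1-\zeta^2)\Big]. \tag{13}$$
Differentiation gives
$$\begin{aligned}\tfrac12N^2\dot\zeta&=(\dot\beta+\dot\xi)(\alpha-\xi)+(\dot\xi-\dot\alpha)(\beta+\xi)\\&=vNS(\xi)+2h\big[\sigma\kappa\xi N-\beta(\alpha-\xi)-\alpha(\beta+\xi)\big]\\&=vNS(\xi)+hN^2\big[\sigma\kappa(\zeta-g)-(1-g\zeta)\big].\end{aligned} \tag{14}$$
Since $S(\xi)\le0$ and $|g|\le\delta$, relation (13) implies $|\zeta|\le1$ and
$$(\kappa^2-1)(\zeta-g)^2\le(1-g^2)(1-\zeta^2)=(1-g\zeta)^2-(\zeta-g)^2 .$$
Hence $\kappa|\zeta-g|\le1-g\zeta$, and (14) gives $\dot\zeta\le0$.

Since $|\sin\psi|<\cos\omega$, both angles $\psi\pm\omega$ lie in $(-\pi/2,\pi/2)$. They satisfy
$$\sin(\psi\pm\omega)-g=\pm\tan\omega\,\cos(\psi\pm\omega).$$
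By (5) and (13), the value $\xi=\xi^\pm$ therefore corresponds to $\zeta=\sin(\psi\pm\omega)$. As $\zeta$ is nonincreasing,
$$\sin(\psi(t'')+\omega)\le\sin(\psi(t')-\omega),$$
which proves the claim. $\Box$

### 3.3 Consecutive Lanczos steps

**Proposition 3.1** *Let $0<\delta<1$ and $1\le k<k'<\ell$. Suppose that each of $T_k,\dots,T_{k'}$ has an eigenvalue in $(-\delta,\delta)$. Let $\nu_j$ be the number of eigenvalues of $T_j$ larger than $\delta$, and put $m=\nu_{k'}-\nu_k$. Then*
$$2m\,\omega(\delta)\le\arcsin\big(\delta\cos\omega(\delta)\big). \tag{15}$$

*Proof.* **Step 1: the path.** We join the kernels $K_{j,\tau}$ along the following segments:

- $\tau\in[\tau_k^-,1]$ for $j=k$;
- $\tau\in[0,1]$ for $k<j<k'$;
- $\tau\in[0,\tau_{k'}^+]$ for $j=k'$.

This gives a continuous path $K$ with parameter $t=j+\tau$. For $\lambda\in\{-1,1,\kappa\}$, consider the continuous plane vector
$$Z_\lambda=\big((\lambda+\delta)K(\lambda,-\delta),\ K(\lambda,\delta)\big).$$
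The numbers $\varphi_j(\delta)$ and $-\varphi_j(-\delta)$ both have sign $(-1)^{\nu_j}$. On segment $j$ put
$$M=M_{j,\tau},\qquad r=\left|\frac{\varphi_j(\delta)}{\varphi_j(-\delta)}\right|,\qquad D=M(-\delta)-M(\delta)>0.$$
Then (8) gives
$$Z_\lambda=(-1)^{\nu_j}|\varphi_j(-\delta)|\,\varphi_j(\lambda)\left(M(-\delta)-M(\lambda),\ \ r\,\frac{M(\lambda)-M(\delta)}{\lambda-\delta}\right). \tag{16}$$
This vector never vanishes. Its slope, which may be infinite, is
$$\xi_\lambda=\frac{r}{\lambda-\delta}\cdot\frac{M(\lambda)-M(\delta)}{M(-\delta)-M(\lambda)}. \tag{17}$$
Since $\partial_\tau M(\lambda)=\lambda$, wherever the slope is finite we have
$$\dot\xi_\lambda=\frac{r+(\lambda+\delta)\xi_\lambda}{M(-\delta)-M(\lambda)}=\frac{\big(r+(\lambda+\delta)\xi_\lambda\big)\big(r+(\lambda-\delta)\xi_\lambda\big)}{rD}.$$
By (9), $\alpha:=\xi_1$ and $\beta:=-\xi_{-1}$ are finite and positive. Together with $\xi:=\xi_\kappa$, they satisfy (12) with
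$$\sigma=1,\qquad u=\frac rD,\qquad h=\frac1D,\qquad v=\frac1{rD}.$$
In particular $\alpha$ increases and $\beta$ decreases, so $g$ and $\psi$ decrease.

**Step 2: the angle.** Take $\lambda=\kappa$ in (16), and note that $\varphi_j(\kappa)>0$. Because $D>0$, the vector in the large parentheses avoids the closed third quadrant. Let $\vartheta_j\in(-\pi/2,\pi)$ be its argument. Then
$$\vartheta=\pi\nu_j+\vartheta_j$$
is an argument of $Z_\kappa$, and it is continuous on each segment.

We check continuity at the junction of segments $j$ and $j+1$. By interlacing, $\nu_{j+1}-\nu_j\in\{0,1\}$.

- If $\nu_{j+1}=\nu_j$, then $\vartheta_j$ and $\vartheta_{j+1}$ agree modulo $2\pi$, so they are equal.
- If $\nu_{j+1}=\nu_j+1$, then $\varphi_{j+1}/\varphi_j$ is negative at $\delta$ and positive at $\kappa$. Since $M_{j,1}=\gamma_{j+1}+a_{j+1}\varphi_{j+1}/\varphi_j$, we get $M_{j,1}(\kappa)>M_{j,1}(\delta)$, and so $\vartheta_j\in(0,\pi)$. The congruence $\vartheta_{j+1}\equiv\vartheta_j-\pi$ modulo $2\pi$ then forces $\vartheta_{j+1}=\vartheta_j-\pi$.

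Thus $\vartheta$ is continuous on the whole path.

For fixed $M(\pm\delta)$, the angle $\vartheta_j$ is an increasing function of the number $M(\kappa)$. Indeed, the determinant formed by the vector and its derivative with respect to $M(\kappa)$ is $rD/(\kappa-\delta)>0$. Also, $\vartheta_j\in(0,\pi/2)$ when $M(\delta)<M(\kappa)<M(-\delta)$.

**Step 3: the endpoints.** At the start of the path, replacing $M$ by $R$ in (17) gives $\rho/(\lambda+\delta)$, with $\rho=r(\delta+\theta)/(\delta-\theta)>0$. Hence
$$\alpha=\frac{\rho}{1+\delta},\qquad\beta=\frac{\rho}{1-\delta},\qquad g=\delta,\qquad\xi^+=\frac{\rho}{\kappa+\delta},$$
where the last equality follows by substitution in (11). So $\xi^+$ is the slope obtained when $M(\kappa)$ is replaced by $R(\kappa)$. Since $M(\kappa)\le R(\kappa)$, relation (10) and Step 2 give
$$\vartheta\le\pi\nu_k+\arctan\xi^+\qquad\text{at the start.} \tag{18}$$

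At the end of the path $M(1)=M(-1)$. Replacing $M(\lambda)$ by this common value in (17) gives $\rho'/(\lambda-\delta)$, with $\rho'>0$. Hence
$$\alpha=\frac{\rho'}{1-\delta},\qquad\beta=\frac{\rho'}{1+\delta},\qquad g=-\delta,\qquad\xi^+=\frac{\rho'}{\kappa-\delta}.$$
Since $M(\kappa)\ge M(1)$, relation (9) and Step 2 give
$$\vartheta\ge\pi\nu_{k'}+\arctan\xi^+\qquad\text{at the end.} \tag{19}$$
It also follows that $|g|\le\delta$ throughout, and that the total decrease of $\psi$ is $2\arcsin(\delta\cos\omega)$.

**Step 4: the crossings.** Define continuous functions $\Theta_0<\Theta_1<\dots<\Theta_{2m}$ of $t$ by
$$\Theta_{2i}=\pi(\nu_k+i)+\arctan\xi^+,\qquad\Theta_{2i-1}=\pi(\nu_k+i)+\arctan\xi^-.$$
By (18) and (19), $\vartheta$ meets each of them. For $1\le i\le2m$, let $t_i''$ be the first time at which $\vartheta=\Theta_i$. Let $t_i'$ be the last earlier time at which $\vartheta=\Theta_{i-1}$. The intervals $[t_i',t_i'']$ have disjoint interiors, and $\Theta_{i-1}\le\vartheta\le\Theta_i$ on the $i$th interval.

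For even $i$, Lemma 3.2 applies directly to $\xi=\tan\vartheta$.

For odd $i$, the slope $\xi$ passes from $\xi^+$ to $\xi^-$ through infinity, without entering $(\xi^-,\xi^+)$. Set
$$\hat\alpha=\frac1{f_1\beta},\qquad\hat\beta=\frac1{f_1\alpha},\qquad\hat\xi=-\frac1{f_\kappa\xi}.$$
These functions are finite and continuous. They satisfy (12) with $u$ and $v$ interchanged and $\sigma=-1$. By (17), $\xi$ is infinite at only finitely many times, and there the equation for $\hat\xi$ holds by continuity. Moreover,
$$\hat g=g,\qquad\hat S(\hat\xi)=-\frac{S(\xi)}{f_1f_\kappa\alpha\beta\,\xi^2}.$$
Hence $\hat\xi$ moves from the negative root of $\hat S$ to the positive root, and stays between them. Lemma 3.2 applies again.

Thus $\psi$ decreases by at least $2\omega$ on each of the $2m$ intervals, and it never increases. Therefore $4m\omega\le2\arcsin(\delta\cos\omega)$. $\Box$

**Theorem 3.1** *Let $\operatorname{supp}\mu\subseteq\Sigma_\kappa$, let $s\ge2$ be even, and let $k\ge1$ satisfy $k+s-1\le\ell$. Then at least one of $T_k,\dots,T_{k+s-1}$ has no eigenvalue in $(-\delta_s,\delta_s)$.*

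*Proof.* If $k+s-1=\ell$, take $T_\ell=J$. Otherwise suppose the assertion fails. Then, for some $0<\delta<\delta_s$, each of the $s$ matrices has an eigenvalue in $(-\delta,\delta)$. By Lemma 3.1 it has no other eigenvalue in $[-1,1]$.

From $T_k$ to $T_{k+s-1}$, the numbers of eigenvalues above $\delta$ and below $-\delta$ together increase by the odd number $s-1$. Hence one of them increases by at least $s/2$. After reflecting $\mu$ about the origin if necessary, we may assume it is the first. Then (15) holds with $2m\ge s$, which contradicts (6). $\Box$

As a consequence, the neighbourhood in Ambroladze's theorem can be enlarged to any compact part of the gap.

**Corollary 3.1** *Let $\mu$ be a probability measure on $\mathbb R$ with compact infinite support, and fix a bounded gap of its support. There is a subsequence of the $\varphi_j$ such that each compact subset of this gap contains zeros of only finitely many of its members.*

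*Proof.* An affine map takes the gap to $(-1,1)$ and the support into some $\Sigma_\kappa$. Apply Theorem 3.1 to disjoint groups of $2,4,6,\dots$ consecutive indices. By (4), $\delta_s\to1$ as $s\to\infty$. $\Box$

## 4 An extremal matrix

Let $s=2m$, $\delta=\delta_s$ and $a=\frac12\sqrt{\kappa^2-\delta^2}$. Let $A_s$ be the symmetric tridiagonal matrix of order $s+1$ with off-diagonal entries
$$a_1=\sqrt{\delta(\kappa-\delta)},\qquad a_2=\dots=a_s=a,$$
and diagonal entries
$$\gamma_j=(-1)^{j-1}\delta+\begin{cases}(\kappa-\delta)/2,&j\in\{2,s+1\},\\0,&\text{otherwise.}\end{cases}$$

**Theorem 4.1** *For even $s\ge2$, the spectrum of $A_s$ lies in $\Sigma_\kappa$ and contains $-1$, $1$ and $\kappa$. For each $1\le j\le s$, the leading block $T_j$ has the eigenvalue $(-1)^{j-1}\delta_s$, and $\|T_j^{-1}\|=C_s(\kappa)$.*

*Proof.* Define polynomials by
$$Q_0=\frac{2(\lambda+\delta)}{\kappa+\delta},\qquad Q_1=\lambda-\delta,\qquad Q_{j+1}=\big(\lambda-(-1)^j\delta\big)Q_j-a^2Q_{j-1}\quad(j\ge1).$$
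Direct calculation gives
$$Q_2=(\lambda+\delta)\Big(\lambda-\frac{\kappa+\delta}{2}\Big)=\det(\lambda I-T_2).$$
The recurrence for tridiagonal determinants then gives $Q_j=\det(\lambda I-T_j)$ for $1\le j\le s$. By induction, $Q_j$ is divisible by $\lambda-\delta$ for odd $j$ and by $\lambda+\delta$ for even $j$. This yields the stated eigenvalue of $T_j$.

Put $W_i=Q_{2i+1}-\frac{\kappa-\delta}2Q_{2i}$, so that $\det(\lambda I-A_s)=W_m$. We have
$$W_0=\frac{2\delta(\lambda-\kappa)}{\kappa+\delta},\qquad W_1=(\lambda-\kappa)\Big(\lambda^2-\frac{\delta(\kappa+\delta)}2\Big).$$
Taking two steps of the recurrence for $Q_j$ gives
$$W_{i+1}=(\lambda^2-\delta^2-2a^2)W_i-a^4W_{i-1}.$$
Substitute $\lambda^2=\delta^2\cos^2\phi+\kappa^2\sin^2\phi$, with $0\le\phi<\pi/2$. The coefficient of $W_i$ becomes $-2a^2\cos2\phi$. Hence
$$W_i=(-a^2)^i\,\frac{2(\lambda-\kappa)}{\kappa+\delta}\,\big[\delta\cos2i\phi-\kappa\tan\phi\,\sin2i\phi\big],$$
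since both sides satisfy the same recurrence and agree for $i=0,1$.

Take $i=m$. By (3) the bracket vanishes at $\phi=\omega_s<\pi/(2s)$, where
$$\lambda^2=\sin^2s\omega_s+\cos^2s\omega_s=1.$$
For $p=1,\dots,m-1$, the bracket has opposite signs at $p\pi/s$ and $(p+\frac12)\pi/s$. This gives $m-1$ further zeros, with distinct values $\lambda^2\in(1,\kappa^2)$. Each of these $m$ zeros gives two eigenvalues $\pm\lambda$. Together with $\kappa$, they account for all $s+1$ eigenvalues of $A_s$.

Finally, Lemma 3.1 shows that the remaining eigenvalues of $T_j$ lie outside $[-1,1]$. Thus $\|T_j^{-1}\|=1/\delta_s$. $\Box$

For example, $s=2$ and $\kappa=7/2$ give
$$A_2=\begin{pmatrix}1/2&\sqrt{3/2}&0\\\sqrt{3/2}&1&\sqrt3\\0&\sqrt3&2\end{pmatrix}.$$
The spectra of $T_1$, $T_2$ and $A_2$ are $\{\frac12\}$, $\{-\frac12,2\}$ and $\{-1,1,\frac72\}$.

**Remark 4.1** The radius in Theorem 3.1 is optimal for every starting index $k$. For $k\ge2$, take a Jacobi matrix of order $k-1$ with spectrum in $(1,\kappa)$, and join it to the first row of $A_s$ by a small positive entry. As that entry tends to zero, the smallest and largest eigenvalue moduli of the whole matrix tend to $1$ and $\kappa$. Each of $T_k,\dots,T_{k+s-1}$ has an eigenvalue tending to $\pm\delta_s$. Starting with a slightly smaller $\kappa$ and rescaling keeps the spectrum in $\Sigma_\kappa$, and $\delta_s$ is continuous in $\kappa$.

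## 5 Pivots of order s and the Moore-Penrose pseudoinverse

Table 1 describes a strategy which attains the optimal bound.

**Table 1:** Selection of pivots of order at most $s$.

| Step | Action |
|---|---|
| Start | Set $k_0=0$ and $i=1$. |
| Step $i$ | If $\ell-k_{i-1}\le s$, set $k_i=\ell$ and stop. Otherwise let $k_i$ minimize $\lVert G_j\rVert$ over $k_{i-1}<j\le k_{i-1}+s$. Increase $i$ by one and repeat. |

**Theorem 5.1** *Let $\kappa>1$ and let $s\ge2$ be even.*

1. *If $A$ is symmetric, $\|A\|\|A^+\|\le\kappa$ and $Pb\ne0$, then Table 1 gives a pivot strategy of order $s$ with*
$$\|G_{k_i}\|\le C_s(\kappa)\,\|A^+\|\qquad\text{for all }i\ge1 .$$
2. *For $A=A_s$ and $b=e_1$ we have $\|A\|\|A^+\|=\kappa$, and every pivot strategy of order $s$ satisfies*
$$\|G_{k_1}\|=C_s(\kappa)\,\|A^+\|.$$

*Consequently $\Gamma_s(\kappa)=C_s(\kappa)$ for even $s$. For odd $s\ge3$ we have $C_{s+1}(\kappa)\le\Gamma_s(\kappa)\le C_{s-1}(\kappa)$.*

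*Proof.* Scale $A$ so that $\|A^+\|=1$. The spectral measure of $A$ at $y/\|y\|$ has $\ell$ support points, all in $\Sigma_\kappa$. By Lemma 2.1, $\|G_j\|=\|T_j^{-1}\|$ for the matrices $T_j$ of this measure, and $\|G_\ell\|\le1$. Theorem 3.1 now proves part 1.

For $A=A_s$ and $b=e_1$, the Lanczos matrices are the leading blocks of $A_s$, and $\ell=s+1$. Since $1\le k_1\le s$, Theorem 4.1 proves part 2.

The last assertion follows because $\Gamma_s(\kappa)$ is nonincreasing in $s$. $\Box$

By Lemma 2.1, the example can be made singular and inconsistent without changing the matrices $G_j$. It suffices to append a zero block to $A_s$ and a null component to $b$.

**Remark 5.1** For planar methods, (3) gives $\delta_2=2\sin\omega_2$ and $\delta_2(\kappa+\delta_2)=2$. Hence
$$\Gamma_2(\kappa)=\frac{\kappa+\sqrt{\kappa^2+8}}4 .$$
On the system $A_2x=e_1$, the first matrix (2) produced by algorithm FLR has this amplification for every choice of thresholds. Its distance from $A^+$ is at least $(\Gamma_2(\kappa)-1)\|A^+\|$. For $\kappa>7/2$ it is therefore a worse approximation in norm than the zero matrix.

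Combining Theorem 5.1 with (4) gives the pivot order needed for a prescribed bound.

**Corollary 5.1** *Let $\kappa>1$, $C>1$ and $s_0=\sqrt{(\kappa^2-1)/(C^2-1)}$. For even $s$, we have $\Gamma_s(\kappa)\le C$ if $s\ge\frac\pi2s_0$, and $\Gamma_s(\kappa)>C$ if $s<s_0$.*

**Remark 5.2** For a consistent system, Table 1 compares the smallest singular values of $s$ Lanczos matrices. It needs a look-ahead of $s$ steps and no estimate of the spectrum of $A$. For an inconsistent system the selection involves $P$, so part 1 of Theorem 5.1 is then an existence result.

## 6 Conclusions and Perspectives

We have found the best norm bound, in terms of $\kappa$, for the approximations (2) with pivots of order at most an even number $s$. For inconsistent systems it applies after compression to $\mathcal R(A)$. In the worst case planar pivots lose a factor of about $\kappa/2$, whichever test selects them. A bounded loss requires pivots of order proportional to $\kappa$, and such pivots suffice.

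Three questions remain open. The first is the exact value of $\Gamma_s(\kappa)$ for odd $s\ge3$, where the numbers of Ritz values on the two sides of the gap may grow equally. The second is an inexpensive pivot selection for inconsistent systems. The third is the effect of rounding errors on these bounds.

## References

[Amb95] A. AMBROLADZE (1995) "On exceptional sets of asymptotic relations for general orthogonal polynomials", J. Approx. Theory, vol. 82, pp. 257-273.

[BC94] R.E. BANK, T.F. CHAN (1994) "A composite step bi-conjugate gradient algorithm for nonsymmetric linear systems", Numerical Algorithms, vol. 7, pp. 1-16.

[CM24] T. CHEN, G. MEURANT (2024) "Near-optimal convergence of the full orthogonalization method", arXiv:2403.07259.

[DS03] S.A. DENISOV, B. SIMON (2003) "Zeros of orthogonal polynomials on the real line", J. Approx. Theory, vol. 121, pp. 357-364.

[Fas04] G. FASANO (2004) "A Lanczos - Conjugate Gradient algorithm and the Moore-Penrose pseudoinverse", Technical Report, INSEAN, Rome.

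[Fas05] G. FASANO (2005) "Planar-Conjugate Gradient algorithm for large-scale unconstrained optimization, Part 1: Theory", J. Optim. Theory Appl., vol. 125, n. 3.

[GDK99] A. GREENBAUM, V.L. DRUSKIN, L.A. KNIZHNERMAN (1999) "On solving indefinite symmetric linear systems by means of the Lanczos method", Comput. Math. Math. Phys., vol. 39, n. 3, pp. 350-356.

[HS52] M.R. HESTENES, E. STIEFEL (1952) "Methods of conjugate gradients for solving linear systems", J. Res. Nat. Bur. Standards, vol. 49, pp. 409-436.

[Kni26] L. KNIZHNERMAN (2026) "Again about the numerical solution of systems of linear algebraic equations with symmetric nonsingular nondefinite matrices by the Lanczos method", Electron. Trans. Numer. Anal., vol. 65, pp. 271-280.

[LLR24] A. LIM, Y. LIU, F. ROOSTA (2024) "Conjugate direction methods under inconsistent systems", arXiv:2401.11714.

[Rem18] C. REMLING (2018) "Spectral Theory of Canonical Systems", De Gruyter, Berlin.

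[Sze75] G. SZEGŐ (1975) "Orthogonal Polynomials", 4th edition, American Mathematical Society, Providence.
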